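\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{On Response Time Tails in Closed Networks\\ of Processor Shared Queues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We consider $N$ customers that circulate among $M$ single-server processor shared nodes and a bank of terminals, with arbitrary Markovian routes and phase-type service and think times. The decay rate $\nu_0$ of a customer's response time tail is given by the dominant eigenvalue of a large matrix. We prove that $\nu_0$ is comparable to $\inf_s\{|s|^2+1/S(s)\}$, where $S(s)$ is the customer's \emph{mean} slowdown when node $j$ runs at speed $1-s_j$. The constants depend only on $M$ and on two single-customer parameters. We then fix finitely many classes and let their sizes and think times grow in proportion to $N$. The rate $\nu_0$ has one of three orders: $1$, $N^{-2/3}$ or $N^{-1}$. In the third case we find the exact constant. In the second we find it when one node is becoming a bottleneck, under a rank condition; after rescaling it is the function obtained formally by Zhen and Knessl for one exponential queue. In the first we find it for the sojourn at one node, if the network has one class, one processor, or reversible customer chains.
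\\

\noindent\textbf{Keywords:} Closed network, finite population, processor sharing, eigenvalue, asymptotics.
\end{abstract}

\section{Introduction}

Processor sharing (PS) goes back to Kleinrock's model of a time-shared computer \cite{KLE}, in which a server holding $n$ jobs works on each at rate $1/n$. Suppose that finitely many users alternate between thinking at a terminal and sending a job through several such servers. The result is a closed queueing network. Its steady state has product form \cite{BCMP}, and its mean response times can be computed recursively \cite{RL}. The distribution of the response time is much harder to obtain, because jobs overtake one another at a PS node (see the survey \cite{BD}).

The earlier asymptotic work on this distribution treats one PS node and a large population $N$. Mitra and Morrison (see \cite{MM83}--\cite{M88}) expanded moments and distributions, for one or several classes, in the regimes they called normal, heavy and very heavy usage. Zhen and Knessl \cite{ZK} studied the eigenvalues, and in particular the decay rate $\nu_0$ of the tail. For one class, exponential times, unit service rate and traffic intensity $\rho$, their leading terms are
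\begin{equation}\label{zk}
\nu_0\sim\begin{cases}(1-\sqrt\rho)^2,&\rho<1,\\ \rho(\rho-1)^{-1}N^{-1},&\rho>1,\\ f(\gamma)N^{-2/3},&\rho=1+\gamma N^{-1/3}.\end{cases}
\end{equation}
Their function $f$, which they give parametrically, can be written as
\begin{equation}\label{f}
f(\gamma)=\min_{A>0}\Big[\frac{(A-\gamma)^2}{4}+\frac1A\Big].
\end{equation}
The window $N^{-1/3}$ is wider than the window $N^{-1/2}$ seen in the moments. These expansions, and the time-dependent ones in \cite{ZLK}, come from formal matching in a three-term recurrence. For the open $GI/G/1$-PS queue, Mandjes and Zwart \cite{MZ} found the decay rate by a change of measure. We know of no corresponding results for closed networks, where there is no three-term recurrence and the matrix need not be symmetrizable.

In this paper we show that, in any closed network of single-server PS nodes and terminals with phase-type times, mean values determine $\nu_0$ up to explicit constants. The means are those of the same network with perturbed server speeds, and the constants depend on neither the population nor the load. For large populations with finitely many classes we deduce that the three orders in (\ref{zk}) are the only possible ones. We also show that $f$ is universal. It describes every non-degenerate transition in which one node on the route becomes a bottleneck, whatever the routing, the phase-type laws, and the bottlenecks off the route. We obtain the exact constant in very heavy usage, and for single-node sojourns in three families of networks in normal usage. In particular we prove (\ref{zk}). We do not treat correction terms or the other eigenvalues.

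Our approach uses the gamma integral by which McKenna and Mitra \cite{MK} represented the steady state. We apply it to the Dirichlet form and to laws far from the steady state. This replaces a problem for $N$ customers by one for a convex function of $M$ variables. The eigenvalue enters through the variational ideas of Donsker and Varadhan \cite{DV}.

Section 2 defines the model, section 3 states the results, and section 4 proves them. Some examples are worked out in section 5.

\section{Statement of the problem}

Nodes $1,\dots,M$ are PS servers of unit speed, and node $0$ represents the terminals. Customer $i$ has a finite set $\Omega_i$ of phases, and phase $a$ is located at node $\sigma(a)$. The customer follows an irreducible generator $q_i$ on $\Omega_i$, with stationary law $m_i$. In a configuration $x=(x_1,\dots,x_N)$, let $n_j$ be the number of customers at node $j$. Customer $i$ is slowed down by the factor $d_i=n_j$ at node $j\ge1$, and by a constant factor $d_i=L>0$ at node $0$. The generator of the network is thus
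\[
\cL\varphi(x)=\sum_i\frac1{d_i(x)}\sum_bq_i(x_i,b)\big[\varphi(x^{i,b})-\varphi(x)\big],
\]
where $x^{i,b}$ has $x_i$ replaced by $b$. Its stationary law is
\[
\pi(x)=G^{-1}L^{n_0}\prod_{j\ge1}n_j!\prod_im_i(x_i).
\]
We write
\[
\cE(\varphi)=-\sum_x\pi(x)\varphi(x)\cL\varphi(x),\qquad
\cE_i(h)=\frac12\sum_{a,b}m_i(a)q_i(a,b)[h(a)-h(b)]^2
\]
for the Dirichlet forms of the network and of one customer.

We tag a customer, denoted by $*$, and fix a non-empty set $R\subsetneq\Omega_*$ of phases at PS nodes. The nodes in $\sigma(R)$ form the \emph{route}. The response time $\cV$ is the length of a visit of $x_*$ to $R$ in the steady state. It may be a sojourn at one node or a whole trip through the network. Let $\bA$ be the restriction of the matrix $\cL$ to $\{x_*\in R\}$, and $-\nu_0$ its Perron eigenvalue. Then
\begin{equation}\label{resid}
\E(\cV-t)^+=\E\cV\,\sum_x\pi(x\mid x_*\in R)\,(e^{t\bA}\mathbf 1)(x),
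\end{equation}
and $t^{-1}\log\Pr[\cV>t]\to-\nu_0$ as $t\to\infty$.

By the \emph{large population limit} we mean the following. There are $K$ fixed classes, with data $q_k,m_k,\cE_k$. The class of the tagged customer and the set $R$ are fixed. We put $\theta_{kj}=m_k(\sigma=j)$ and assume $\theta_{k0}>0$, so that every class visits the terminals. We let $L\to\infty$, with class sizes
\begin{equation}\label{scale}
N_k=\beta_kL+\gamma_kL^{2/3}+o(L^{2/3}),\qquad\beta_k>0,\quad\gamma_k\in\mathbb R.
\end{equation}
Thus $N\asymp L$, meaning that the ratio stays between positive constants.

For a measure $w$ on phases and $p\in[0,\infty)^M$ we write $\langle w,p\rangle=\sum_aw(a)p_{\sigma(a)}$, with $p_0=1$. The bottlenecks are found from a well-known convex program (see \cite{PIT}, \cite{WAL}). Let $P$ be the compact set of minimizers on $[0,\infty)^M$ of
\begin{equation}\label{Phi}
\Phi(p)=\sum_{j\ge1}p_j-\sum_k\beta_k\log\langle m_k,p\rangle .
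\end{equation}
By strict concavity of the logarithm, $\langle m_k,p\rangle$ has a constant value $z_k$ on $P$. Put
\[
X_k=\beta_k/z_k,\qquad\rho_j=\sum_kX_k\theta_{kj}.
\]
Then $\rho_j\le1$ is the limiting utilization of node $j$, and $p_j(1-\rho_j)=0$ on $P$. There are three cases:
\begin{itemize}
\item \emph{normal usage}: $\rho_j<1$ at every node of the route;
\item \emph{very heavy usage}: $p_j>0$ for some $p\in P$ and some node $j$ of the route;
\item \emph{heavy usage}: neither of these holds.
\end{itemize}

\section{Summary of results}

We first give a result for arbitrary $N$ and $L$. Subsections 3.2--3.4 concern the large population limit.

\subsection{Arbitrary populations}

Let node $j$ run at speed $1-s_j>0$, and let $\bar n_j(s)$ be its mean queue length when the tagged customer is removed from the network. Put $\omega_j=m_*(R\cap\{\sigma=j\})/m_*(R)$ and
\begin{equation}\label{Psi}
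S(s)=\sum_j\omega_j\frac{1+\bar n_j(s)}{1-s_j},\qquad
\Psi=\inf_{s\in(-\infty,1)^M}\Big[|s|^2+\frac1{S(s)}\Big],
\end{equation}
where $|\cdot|$ is the Euclidean norm. The quantity $S(s)$ is the mean response time at these speeds divided by the mean service requirement.

Let $\bar q$ be the largest total jump rate $|q_i(a,a)|$ of a phase at a PS node. Let $\Gamma$ be the least constant such that
\begin{equation}\label{Gamma}
m_i(\sigma\ge1)\,(\max h-\min h)^2\le\Gamma\,\cE_i(h)\quad\text{for all $i$ and }h:\Omega_i\to\mathbb R.
\end{equation}
Both parameters involve one customer at a time, and neither involves $L$. In the model of \cite{ZK}, $\bar q=\Gamma=1$.

\begin{theorem}\label{T1}
For every network of section 2,
\[
\frac{\Psi}{400M^2\Gamma}\le\nu_0\le4\bar q\,\Psi .
\]
Moreover $\E(\cV-t)^+\le\E\cV\,\exp[-t\Psi/(400M^2\Gamma)]$ for all $t\ge0$.
\end{theorem}

The theorem says how a very long response time arises. The servers behave as if their speeds were $1-s_j$, at a cost of order $|s|^2$ per unit time. The tagged job then fails to finish, at a cost of order $1/S(s)$. At a critically loaded node $S$ is of order $Ns$ for $N^{-1/2}\ll s\ll 1$. Balancing $s^2$ with $1/(Ns)$ explains the scale $N^{-1/3}$.

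\subsection{The case of normal usage}

For a non-negative measure $W$ on the phases of class $k$, let
\[
I_k(W)=\sup_{v>0}\Big[-\sum_aW(a)\frac{(q_kv)(a)}{v(a)}\Big]
\]
be the Donsker--Varadhan functional. Given a family $(W_k)$, put $y_j=\sum_kW_k(\sigma=j)$. We call the family \emph{feasible} if, for some $p\in[0,\infty)^M$,
\begin{equation}\label{feas}
y_1=1,\qquad y_j\le1,\quad p_j(1-y_j)=0\quad(j\ge1),\qquad\langle W_k,p\rangle=\beta_k\quad(\text{all }k).
\end{equation}
Let $J$ be the infimum of $\sum_kI_k(W_k)$ over feasible families.

\begin{theorem}\label{T2}
In normal usage $\nu_0\asymp1$. If moreover the route is the single node $1$, then $\limsup\nu_0\le J$. In that case $\nu_0\to J$ if $K=1$, or $M=1$, or every $q_k$ is reversible.
\end{theorem}

The reversible case includes the multi-class central server model with exponential times. We do not determine the limit in the remaining cases of normal usage.

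\subsection{The case of very heavy usage}

Let $q_R$ be the restriction of $q_*$ to $R$. Let $\kappa(p)\in(0,\infty]$ be the supremum of the $\kappa$ for which $q_R+\kappa\,\mathrm{diag}(p_{\sigma(a)})$ has a negative Perron eigenvalue. This is the decay rate of the tail of $\sum_jp_j\mathcal X_j$, where $\mathcal X_j$ is the total service that the tagged job needs at node $j$. The function $\kappa$ is lower semicontinuous.

\begin{theorem}\label{T3}
In very heavy usage $\displaystyle L\nu_0\to\min_{p\in P}\kappa(p)\in(0,\infty)$.
\end{theorem}

When several bottlenecks are balanced, $P$ need not be a point. The tail then selects the division of the population that is worst for the tagged job.

\subsection{The case of heavy usage}

Let $B=\{j\ge1:\rho_j=1\}$. In heavy usage we call the transition \emph{simple} if the following two conditions hold.
\begin{itemize}
\item The vectors $(\theta_{kj})_{k\le K}$, $j\in B$, are linearly independent. Then $P$ is a point $p^*$.
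\item Exactly one node of $B$, say node $1$, has $p_j^*=0$.
\end{itemize}
Node $1$ is then the only node of $B$ on the route. The matrix
\[
H_{jl}=\sum_kX_k\theta_{kj}\theta_{kl}/z_k,\qquad j,l\in B,
\]
is positive definite. Let $e_1$ be the first unit vector and $\xi=H^{-1}e_1$, with $\xi_j=0$ for $j=0$ and for $j\notin B$. Note that $\xi_1>0$. Define
\[
\alpha_k=z_k^{-1}\sum_j\theta_{kj}\xi_j,\qquad\chi_k(a)=\xi_{\sigma(a)}-\alpha_kp^*_{\sigma(a)}.
\]
Since $\chi_k$ has mean zero under $m_k$, the equation $-q_kg_k=\chi_k$ has a solution. Put
\begin{equation}\label{D}
D=\sum_kX_k\cE_k(g_k),\qquad\hat\gamma=\sum_k\alpha_k\gamma_k,\qquad\kappa_1=\kappa(e_1).
\end{equation}
We have $D>0$, because $\chi_k=\xi_1$ on the phases at node $1$.

\begin{theorem}\label{T4}
In heavy usage $\nu_0\asymp L^{-2/3}$. At a simple transition, with $f$ as in (\ref{f}),
\[
L^{2/3}\nu_0\to\min_{A>0}\Big[\frac{(A-\hat\gamma)^2}{4D}+\frac{\kappa_1}A\Big]
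=\Big(\frac{\kappa_1^2}{D}\Big)^{1/3}f\Big(\frac{\hat\gamma}{(\kappa_1D)^{1/3}}\Big).
\]
\end{theorem}

Thus the whole network enters through three numbers. Theorems \ref{T1}, \ref{T3} and \ref{T4} do not assume reversibility.

\section{Derivations}

Subsection 4.1 sets up the tools and 4.2 proves Theorem \ref{T1}. Subsection 4.3 gives estimates for large $L$, and 4.4--4.6 treat the three cases.

\subsection{Preliminaries}

Let $x$ have an arbitrary law $\mu$. Given $x$, let $u_1,\dots,u_M$ be independent with densities $u_j^{n_j}e^{-u_j}/n_j!$, and put $u_0=L$. The density $F$ of $u=(u_1,\dots,u_M)$ is $e^{-|u|_1}$ times a polynomial. Define the following functions of $u$:
\[
w_i(a)=\frac{\Pr[x_i=a\mid u]}{u_{\sigma(a)}},\qquad h_i=\sqrt{w_i/m_i},\qquad
y_j=\sum_iw_i(\sigma=j)=\frac{\E[n_j\mid u]}{u_j}.
\]
We have $\E[u_j\mid x]=n_j+1$, and $\E[1/u_j\mid x]=1/n_j$ if $n_j\ge1$. Hence
\begin{equation}\label{ids}
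\E w_i(a)=\E\frac{1_{\{x_i=a\}}}{d_i},\qquad\E y_j=\mu(n_j>0),\qquad\E[u_j(1-y_j)]=1 .
\end{equation}
Differentiating $F$ gives $\nabla\log F=y-\mathbf 1$.

Put $Z_i(u)=\sum_am_i(a)u_{\sigma(a)}$. When $\mu=\pi$, the joint density of $(x,u)$ is $G^{-1}e^{-|u|_1}\prod_im_i(x_i)u_{\sigma(x_i)}$. In that case
\begin{equation}\label{stat}
F\propto e^{-|u|_1}\prod_iZ_i(u),\qquad w_i=m_i/Z_i .
\end{equation}
This is the representation of \cite{MK}. We introduce the convex functions
\[
U(u)=|u|_1-\sum_{i\ne*}\log Z_i(u),\qquad U_s(u)=U(u)-s\cdot u,
\]
and write $\E_s$ for expectation under the density proportional to $e^{-U_s}$. A change of speeds divides $m_i(a)$ by $1-s_{\sigma(a)}$ at the PS nodes. So (\ref{stat}) and a rescaling of $u$ give
\begin{equation}\label{Ss}
1+\bar n_j(s)=(1-s_j)\E_su_j,\qquad S(s)=\E_s[\omega\cdot u].
\end{equation}

The first lemma is the basic reduction. It splits the Dirichlet form by customers, as Hermon and Salez \cite{HS} do for the zero range process, but conditionally on $u$. It then passes to marginals as in the Hoffmann-Ostenhof inequality \cite{HO}.

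\begin{lemma}\label{key}
If $\mu=\varphi^2\pi$ with $\varphi\ge0$, then $\E\sum_i\cE_i(h_i)\le\cE(\varphi)$. If also $\mu(x_*\in R)=1$, then for every $u\in(0,\infty)^M$
\begin{equation}\label{tag}
\sum_aw_*(a)\le\Gamma\cE_*(h_*),\qquad\frac1{\omega\cdot u}\le\Gamma\cE_*(h_*).
\end{equation}
\end{lemma}

\begin{proof}
Let $x_{-i}$ be $x$ without its $i$th entry, and
\[
\Lambda_i(x_{-i},u)=G^{-1}e^{-|u|_1}\prod_{l\ne i}m_l(x_l)u_{\sigma(x_l)}.
\]
Since $\pi(x)/d_i(x)=m_i(x_i)\int\Lambda_i\,du$, we have
\[
\cE(\varphi)=\sum_i\int\sum_{x_{-i}}\Lambda_i\,\cE_i\big(\varphi(\cdot,x_{-i})\big)\,du .
\]
Also $Fh_i(a)^2=\sum_{x_{-i}}\Lambda_i\varphi(a,x_{-i})^2$. By the triangle inequality in $\ell^2(\Lambda_i)$, the $i$th integrand is at least $F\cE_i(h_i)$. This proves the first claim.

In the second case $h_*$ vanishes off $R$, so $m_*(R)\max h_*^2\le\Gamma\cE_*(h_*)$. The left side is at least $\sum_aw_*(a)$. It is also at least $1/(\omega\cdot u)$, because $\sum_aw_*(a)u_{\sigma(a)}=1$.
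\end{proof}

Let $g$ be a Lipschitz probability density on the orthant that decays exponentially together with its gradient. For $v\in[0,\infty)^M$, integration by parts gives
\begin{equation}\label{ibp}
\int\partial_jg=-\int_{u_j=0}g\le0,\qquad\int(v-u)\cdot\nabla g\le M.
\end{equation}
The first assertion of the next lemma is a known property of log-concave densities (see \cite{BM}).

\begin{lemma}\label{tilt}
We have $\E_sU_s\le\inf U_s+M$. If $U_s(v)\le\inf U_s+C$, and $s'=s+\delta e$ has entries below $1$, where $\delta>0$ and $e\in\mathbb R^M$, then
\[
\E_{s'}[e\cdot u]\ge e\cdot v-(C+M)/\delta .
\]
\end{lemma}

\begin{proof}
Average $U_s(u)\le U_s(v)-(v-u)\cdot\nabla U_s(u)$ and use (\ref{ibp}). This gives the first claim. Applied to $s'$, it gives $\E_{s'}[U_s-\delta e\cdot u]\le U_s(v)-\delta e\cdot v+M$, and the second claim follows.
\end{proof}

We shall twice \emph{localize at scale $\ell$}. Add to the $u_j$ independent errors with density $T(t)=\ell^{-1}(1-|t|/\ell)^+$, and call the result $\hat u$. Given $\hat u$, the vector $u$ lies in a cube of side $2\ell$ and has density $\hat F\propto F(u)\prod_jT(\hat u_j-u_j)$. Since $\int|T'|=2/\ell$,
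\begin{equation}\label{loc}
\nabla\log\hat F=y-\mathbf 1+\psi,\qquad\E|\psi|_1=2M/\ell ,
\end{equation}
where $\psi_j=-(T'/T)(\hat u_j-u_j)$.

The next two lemmas are forms of the Donsker--Varadhan principle.

\begin{lemma}\label{low}
There is a law $\mu$ on $\{x_*\in R\}$ such that $-\E[\cL v/v]\le\nu_0$ for every positive function $v$ of $x$. It satisfies $\cE(\sqrt{\mu/\pi})\le\nu_0$ and $\E[1/d_*]\le\Gamma\nu_0$.
\end{lemma}

\begin{proof}
Take an irreducible block of $\bA$ with Perron eigenvalue $-\nu_0$. Let $l,r$ be its left and right Perron vectors, normalized so that $\mu=lr$ is a probability. With $b=\log(v/r)$ and sums over the block,
\[
\E\frac{\cL v}v\ge\sum_{x,x'}l(x)\bA(x,x')r(x')e^{b(x')-b(x)}
\ge\sum_{x,x'}l(x)\bA(x,x')r(x')[1+b(x')-b(x)]=-\nu_0 .
\]
Taking $v=\sqrt{\mu/\pi}+\delta$ with $\delta\downarrow0$ gives the second claim. The third follows from (\ref{ids}) and Lemma \ref{key}.
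\end{proof}

A \emph{modified network} replaces each $q_i$ by an irreducible generator $\tilde q_i$ on a subset of $\Omega_i$, using only jumps allowed by $q_i$. The subset for the tagged customer must lie in $R$, and it may be a point. Let $\tilde m_i$ be an invariant measure of $\tilde q_i$, and
\[
\cH_i=\sum_a\tilde m_i(a)\sum_{b\in\Omega_i,\,b\ne a}\Big(\tilde q_i\log\frac{\tilde q_i}{q_i}-\tilde q_i+q_i\Big)(a,b).
\]
We define $\tilde Z_i$ from $\tilde m_i$. We write $\tilde\E$ and $\tilde\E^-$ for the steady states of the modified network with and without the tagged customer.

\begin{lemma}\label{up}
For every modified network,
\[
\nu_0\le\frac{\cH_*}{\tilde\E^-\tilde Z_*}+\sum_{i\ne*}\cH_i\,\tilde\E\frac1{\tilde Z_i}.
\]
\end{lemma}

\begin{proof}
Start both networks in the modified steady state. By (\ref{ids}) and (\ref{stat}), the relative entropy of the modified path law on $[0,t]$ is $t\Sigma$, where $\Sigma=\sum_i\cH_i\tilde\E[1/\tilde Z_i]$. The modified path keeps $x_*$ in $R$. By Jensen's inequality the original path does so with probability at least $e^{-t\Sigma}$, so $\nu_0\le\Sigma$. Finally, (\ref{stat}) gives $\tilde\E[1/\tilde Z_*]=1/\tilde\E^-\tilde Z_*$.
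\end{proof}

Suppose that the untagged customers are modified only by multiplying their rates at node $j$ by $1-s_j$. Their total unmodified jump rate at a node is at most $\bar q$, and $c\log c-c+1\le(c-1)^2$. So Lemma \ref{up} and (\ref{Ss}) give
\begin{equation}\label{speed}
\nu_0\le\bar q|s|^2+\frac{\cH_*}{\sum_j\tilde m_*(\sigma=j)(1-s_j)\E_su_j}.
\end{equation}

We also use Doob transforms $\tilde q(a,b)=q(a,b)v(b)/v(a)$, $a\ne b$, on the set $\{v>0\}$. For these the logarithmic terms cancel by stationarity, and $\cH=-\sum_a\tilde m(a)(qv)(a)/v(a)$. We record two facts about $\kappa$.
\begin{itemize}
\item[(K1)] If $0\le\kappa'<\kappa(p)$, there is $v>0$ on $\Omega_*$ with $q_*v+\kappa'p_\sigma v<0$ on $R$. Take $v=-(q_R+\kappa'\mathrm{diag}\,p_\sigma)^{-1}\mathbf 1$ on $R$, and a small constant elsewhere.
\item[(K2)] If $\kappa(p)<\infty$, there is a modification of the tagged customer with $\cH_*=\kappa(p)\langle\tilde m_*,p\rangle>0$. Take the Doob transform by the Perron vector of an irreducible block of $q_R+\kappa(p)\mathrm{diag}\,p_\sigma$ with Perron eigenvalue $0$. The vector $p_\sigma$ cannot vanish on this block, since $q_R$ has a negative Perron eigenvalue.
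\end{itemize}

\subsection{Arbitrary populations}

For the upper bound, fix $s$. Freeze the tagged customer in a phase of $R$ whose node $j$ maximizes $\E_su_j$ over the route. By (\ref{speed}),
\[
\nu_0\le\bar q|s|^2+\frac{\bar q}{(1-s_j)S(s)}.
\]
This suffices if $s_j\le\frac12$. Otherwise we use the same bound at $s=0$. Since $S(0)\ge1$, it gives $\nu_0\le\bar q\le4\bar q|s|^2$.

For the lower bound, let $\mu=\varphi^2\pi$ be any law on $\{x_*\in R\}$, with $\varphi\ge0$. Put $\tau=\sqrt{\Gamma\cE(\varphi)}>0$. We shall show that
\begin{equation}\label{goal}
\Psi\le400M^2\tau^2 .
\end{equation}
Taking absolute values does not increase $\cE$. So (\ref{goal}) bounds the quadratic form of $-\bA$ in $\ell^2(\pi)$ below by $\lambda=\Psi/(400M^2\Gamma)$. Then $\|e^{t\bA}\|\le e^{-\lambda t}$, which with (\ref{resid}) proves the rest of the theorem. Since $\Psi\le1$, we may assume $\tau\le1/(20M)$.

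\emph{Step 1: comparison of $\nabla\log F$ with $-\nabla U$.} Since $\sum_am_i(a)u_{\sigma(a)}h_i(a)^2=1$, the number $Z_i^{-1/2}$ lies between $\min h_i$ and $\max h_i$. By (\ref{Gamma}),
\[
\sum_{a:\,\sigma(a)\ge1}\Big(\sqrt{w_i(a)}-\sqrt{m_i(a)/Z_i}\Big)^2\le\Gamma\cE_i(h_i).
\]
Put $r_j=\sum_{i\ne*}m_i(\sigma=j)/Z_i=1-\partial_jU$ and $b_j=|\sqrt{y_j}-\sqrt{r_j}|$. We use the last inequality for $i\ne*$ and (\ref{tag}) for $i=*$. The triangle inequality in $\ell^2$ and Lemma \ref{key} then give $\E\sum_jb_j^2\le\tau^2$. Now $|y_j-r_j|\le b_j^2+2b_j\sqrt{y_j}$ and $\E y_j\le1$. Hence
\[
\E|y-r|_1\le\tau^2+2\tau\sqrt M\le3M\tau .
\]
Lemma \ref{key} also gives $\E[1/(\omega\cdot u)]\le\tau^2$.

\emph{Step 2: choice of the speeds.} Localize at scale $\ell=1/\tau$, and put
\[
\zeta=\nabla\log\hat F+\nabla U=y-r+\psi .
\]
Then $\E|\zeta|_1\le5M\tau$. The sum $|\zeta|_1/(5M\tau)+1/(\tau^2\,\omega\cdot u)$ has mean at most $2$. So there is a value of $\hat u$ with
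\[
\E\big[|\zeta|_1\bigm|\hat u\big]\le10M\tau,\qquad\E\big[1/(\omega\cdot u)\bigm|\hat u\big]\le2\tau^2 .
\]
Fix it, and put $v=\E[u\mid\hat u]$ and $s=\E[\zeta\mid\hat u]$. Then $|s|\le10M\tau$ and $\omega\cdot v\ge1/(2\tau^2)$.

For any $v'$ in the orthant, convexity gives
\[
U(v')\ge U(u)+(\zeta-\nabla\log\hat F)\cdot(v'-u).
\]
We average this given $\hat u$, using Jensen's inequality, (\ref{ibp}) and $|u-v|_\infty\le2/\tau$. The result is
\[
U(v')\ge U(v)+s\cdot(v'-v)-20M-M .
\]
That is, $U_s(v)\le\inf U_s+21M$.

\emph{Step 3: conclusion.} Let $s'=s+88M\tau^2\omega$, so that $|s'|\le15M\tau<1$. By (\ref{Ss}) and Lemma \ref{tilt},
\[
S(s')\ge\frac1{2\tau^2}-\frac{22M}{88M\tau^2}=\frac1{4\tau^2}.
\]
Thus $\Psi\le225M^2\tau^2+4\tau^2$. This proves (\ref{goal}) and Theorem \ref{T1}.\qed

\subsection{Estimates for large populations}

From now on $\eps=L^{-1/3}$, $p=u/L$ and $\Delta=\mathrm{dist}(p,P)$. The letters $c,C$ denote positive constants independent of $L$. With $t_k=\langle m_k,p\rangle/z_k$,
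\begin{equation}\label{breg}
\Phi(p)-\min\Phi=\sum_j(1-\rho_j)p_j+\sum_k\beta_k(t_k-1-\log t_k).
\end{equation}
So $P$ is the polytope in the orthant on which every $t_k=1$ and $\sum_j(1-\rho_j)p_j=0$. Hoffman's lemma \cite{HOF} states that the distance to a non-empty polyhedron is at most a constant times the largest violation of its constraints. This gives $\Phi-\min\Phi\ge c\Delta^2$ for $\Delta\le1$. By convexity,
\begin{equation}\label{grow}
\Phi-\min\Phi\ge c\,\frac{\Delta^2}{1+\Delta}
\end{equation}
everywhere. The right side is convex in $\Delta$.

Since $\theta_{k0}>0$, we have $|\log t_k|\le C\Delta$. So by (\ref{scale}), for any $p^*\in P$,
\[
L^{-1}[U(Lp)-U(Lp^*)]=\Phi(p)-\min\Phi+O(\eps\Delta).
\]
If $p^*$ maximizes $s\cdot p$ on $P$, then $s\cdot(p-p^*)\le|s|\Delta$, and therefore
\begin{equation}\label{Us}
L^{-1}[U_s(Lp)-U_s(Lp^*)]\ge c\frac{\Delta^2}{1+\Delta}-C(|s|+\eps)\Delta .
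\end{equation}
Taking $s=0$ and using (\ref{breg}), we get
\begin{equation}\label{near}
U(Lp)\le\inf U+CL\eps^2\quad\text{if $p\in P$, or if $p\in P+\eps e_j$ with $\rho_j=1$.}
\end{equation}

Given laws $\mu=\mu_L$, let $W_k$ be the sum of the $w_i$ over class $k$. Then $\langle W_k,p\rangle=N_k/L$. Lemma \ref{key} and the triangle inequality give
\begin{equation}\label{class}
\E\sum_k\cE_k\big(\sqrt{W_k/m_k}\big)\le\cE\big(\sqrt{\mu/\pi}\big).
\end{equation}
Put
\[
\eta=\max_{k,a}\Big|\sqrt{W_k(a)/m_k(a)}-\sqrt{\beta_k/\langle m_k,p\rangle}\Big|,
\]
and call the laws \emph{regular} if $\E\eta^2=O(\eps^2)$. The number $N_k/(L\langle m_k,p\rangle)$ lies between the extreme values of $W_k/m_k$. So by (\ref{class}) and irreducibility, the laws are regular whenever $\cE(\sqrt{\mu/\pi})=O(\eps^2)$. We also have
\begin{equation}\label{Weta}
|W_k-X_km_k|\le C(\eta+\eta^2+\Delta),\qquad|\nabla\Phi(p)-\mathbf 1+y|\le C(\eta+\eta^2).
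\end{equation}
The next lemma applies equally to the network without the tagged customer.

\begin{lemma}\label{reg}
For regular laws, $\E\Delta\to0$ and $\E[(1+|p|^2)|W_k-X_km_k|]\to0$. In particular $\mu(n_j>0)\to\rho_j$. If $P=\{p^*\}$, then each of
\[
\E\Delta^2,\qquad\E\big[\Delta|W_k-X_km_k|\big],\qquad p_j^*\,\mu(n_j=0),\qquad(1-\rho_j)\E p_j
\]
is $O(\eps^2)$.
\end{lemma}

\begin{proof}
For a large constant $C_0$, the event $|p|>C_0$ makes an exponentially small contribution to $\E[(1+|p|^2)(1+\sum_k|W_k|)]$. Indeed $\sum_k|W_k|\le C+\sum_j\E[n_j/u_j\mid u]$ and $n_j\le CL$, and the factor $n_j/u_j$ only lowers the index of a gamma density by one.

Fix $p^*\in P$. By (\ref{ids}),
\[
\E[(p-p^*)\cdot(\mathbf 1-y)]=M/L-\sum_jp_j^*\mu(n_j=0).
\]
By convexity, $\Phi-\min\Phi\le(p-p^*)\cdot\nabla\Phi$. Using (\ref{Weta}) on $|p|\le C_0$, we get
\begin{equation}\label{apr}
\E[\Phi-\min\Phi]+\sum_jp_j^*\mu(n_j=0)\le C\eps^2+C\eps\big(\E|p-p^*|^2\big)^{1/2}.
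\end{equation}
The right side is $O(\eps)$, so the first claims follow from (\ref{grow}) and (\ref{Weta}).

If $P=\{p^*\}$, then (\ref{grow}) gives $\E|p-p^*|^2\le C\E[\Phi-\min\Phi]+O(\eps^2)$. Hence both sides of (\ref{apr}) are $O(\eps^2)$. The other claims follow from (\ref{breg}) and (\ref{Weta}).
\end{proof}

\subsection{The case of normal usage}

\emph{Order.} Let $|s|$ and $\eps$ be small, and let $v$ minimize $U_s$. By (\ref{Us}), $v/L$ is within $C(|s|+\eps)$ of $P$. So $\partial_jU_s(v)\ge(1-\rho_j)/2$ at each node of the route. Since $\nabla U_s(v)\ge0$ and $v\cdot\nabla U_s(v)=0$, convexity gives
\[
U_s(u)-U_s(v)\ge(1-\rho_j)u_j/2 .
\]
Lemma \ref{tilt} now gives $\E_su_j\le2M/(1-\rho_j)$. Thus $S$ is bounded near $s=0$, uniformly in $L$. Hence $\Psi\asymp1$, and $\nu_0\asymp1$ by Theorem \ref{T1}.

For the rest of this subsection the route is node $1$. We use the following standard facts (see \cite{DV}). The functional $I_k$ is convex, positively homogeneous and continuous, and $I_k(m_k)=0$. For $W>0$ its supremum is attained, and $W$ is invariant for the corresponding Doob transform. If $q_k$ is reversible, then $I_k(W)=\cE_k(\sqrt{W/m_k})$.

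\emph{Upper bound.} Let $(W,p)$ satisfy (\ref{feas}), and let $\Phi_W$ be (\ref{Phi}) with $W_k$ in place of $m_k$. Its gradient at $p$ is $\mathbf 1-y$. So $p$ is a minimizer, and $\partial_1\Phi_W(p)=0$.

Multiply the entries of $W$ at node $1$ by $1+\delta$. This strictly lowers the minimum and does not change the function on $\{p_1=0\}$. Hence all minimizers now have a positive first coordinate. This remains true after adding a sufficiently small positive constant, less than $\delta$, to every entry. Call the result $W'$, and let $z_k'$ be the value of $\langle W_k',\cdot\rangle$ on the minimizers of $\Phi_{W'}$. As $\delta\to0$, limits of these minimizers minimize $\Phi_W$, so $z_k'\to\beta_k$.

Freeze the tagged customer in a phase of $R$. Give the other customers of class $k$ the Doob transform with $\tilde m_k=W_k'$, so that $\cH_k=I_k(W_k')$. By (\ref{stat}) and Laplace's principle, $u/L$ concentrates on the minimizers of $\Phi_{W'}$, under both $\tilde\E$ and $\tilde\E^-$. Thus $\tilde\E^-u_1\to\infty$, and Lemma \ref{up} gives
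\[
\limsup\nu_0\le\sum_k(\beta_k/z_k')I_k(W_k').
\]
Letting $\delta\to0$ and optimizing over $W$ proves $\limsup\nu_0\le J$.

\emph{Lower bound for $K=1$ or $M=1$.} Take $\mu$ from Lemma \ref{low}. Test functions $\prod_iv_{k(i)}(x_i)$, where $k(i)$ is the class of $i$, give $\sum_kI_k(\E W_k)\le\nu_0$. By (\ref{ids}), any limit point $W$ of $(\E W_k)$ has $y_1=1$, $y_j\le1$ and $W_k(\sigma=0)\le\beta_k$.

If $K=1$, then $W$ is feasible with $p=(\beta_1-W_1(\sigma=0))e_1$.

If $M=1$, then $P=\{0\}$. The family $(X_km_k)$ has cost $0$, terminal masses $\beta_k$, and $y_1=\rho_1<1$. Add to each $W_k$ a multiple of $m_k$ that makes its terminal mass $\beta_k$. Then take a convex combination with $(X_km_k)$ that restores $y_1=1$. Neither step increases the cost, and the result is feasible with $p=0$. In both cases $\liminf\nu_0\ge J$.

\emph{Lower bound for reversible classes.} For the same $\mu$, (\ref{class}) gives $\E\sum_kI_k(W_k)\le\nu_0$. Localize at scale $\ell=\sqrt L$, and choose $\hat u$ with
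\[
\E\Big[\sum_kI_k(W_k)+\sqrt\ell\,|\psi|_1\Bigm|\hat u\Big]\le\nu_0+2M/\sqrt\ell .
\]
Let bars denote means given $\hat u$. Then $\sum_kI_k(\bar W_k)\le\nu_0+o(1)$ and $\bar\psi\to0$.

By (\ref{ibp}) and (\ref{loc}), $\bar y_j\le1-\bar\psi_j$, with equality if $\hat F$ vanishes on $\{u_j=0\}$. This is so for $j=1$, because $n_1\ge1$. It is also so if $\bar p_j>2\ell/L$. In particular $\bar W$ is bounded. Since $p$ varies by $O(\ell/L)$ given $\hat u$, we have $\langle\bar W_k,\bar p\rangle\to\beta_k$, and so $\bar p$ is bounded too. Every limit point of $(\bar W,\bar p)$ therefore satisfies (\ref{feas}). Hence $\liminf\nu_0\ge J$, and Theorem \ref{T2} is proved.\qed

\subsection{The case of very heavy usage}

\emph{Upper bound.} Let $p^*\in P$ minimize $\kappa$. Modify the tagged customer as in (K2) for $p^*$, with $\tilde m_*$ a probability, and put $\tilde\omega_j=\tilde m_*(\sigma=j)$. Take $s=L^{-3/5}\tilde\omega$. By (\ref{near}) and Lemma \ref{tilt},
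\[
\E_s[\tilde\omega\cdot u]\ge L\,\tilde\omega\cdot p^*-O(L^{14/15}).
\]
Since $|s|^2=o(1/L)$, (\ref{speed}) gives $\limsup L\nu_0\le\kappa(p^*)$.

\emph{Lower bound.} Take $\mu$ from Lemma \ref{low}. These laws are regular, by the upper bound. The idea is that the network stays near $P$ and moves along $P$ too slowly to help the tagged job.

We first show that the numbers in each phase are determined by $p$. Let $Q$ be $L^{-1}$ times the number of class $k$ customers in phase $a$, and let $Q'=X_km_k(a)p_{\sigma(a)}$. Since $\E[Q\mid u]=W_k(a)p_{\sigma(a)}$, Lemma \ref{reg} gives $\E[(1+Q')(Q-Q')]\to0$.

The total jump rate of the network is bounded, and $Q$ is bounded with jumps at most $1/L$. So, with $\varphi=\sqrt{\mu/\pi}$,
\[
\cE\big(\varphi\sqrt{1+Q}\big)\le C\cE(\varphi)+CL^{-2}.
\]
The laws proportional to $(1+Q)\mu$ are therefore regular as well. Applied to them, Lemma \ref{reg} gives $\E[(1+Q)(Q-Q')]\to0$. Subtracting, we obtain
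\begin{equation}\label{ssc}
\E(Q-Q')^2\to0 .
\end{equation}

Next we construct a slow variable. Let $\mathcal W$ be the linear span of $P-P$, with the convention $\zeta_0=0$ for $\zeta\in\mathcal W$. Each such $\zeta$ is supported on $\{j:\rho_j=1\}$ and satisfies $\sum_j\theta_{kj}\zeta_j=0$ and $\sum_j\zeta_j=0$. Let $g_k^\zeta$ be the solution of $-q_kg=\zeta_\sigma$ with mean zero under $m_k$. Define linear forms $Y(x)$ and $\mathcal T(p)$ on $\mathcal W$ by
\[
Y(x)\zeta=\frac1L\sum_{i\ne*}g^\zeta_{k(i)}(x_i),\qquad
\mathcal T(p)\zeta=\sum_{k,a}X_km_k(a)p_{\sigma(a)}g_k^\zeta(a).
\]
The map $\mathcal T$ is injective on $P$. Indeed, if $p,p'\in P$ and $\zeta=p-p'\ne0$, then
\[
[\mathcal T(p)-\mathcal T(p')]\zeta=\sum_kX_k\cE_k(g_k^\zeta)>0 .
\]
Write $n=(n_1,\dots,n_M)$. We have (\ref{ssc}), $\E\Delta\to0$ and $\E|n/L-p|^2\to0$. So the distance from $(n/L,Y)$ to the graph $\mathcal G=\{(p,\mathcal T(p)):p\in P\}$ tends to $0$ in probability. Also
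\[
\cL(Y\zeta)=\frac1L\Big[\sum_j\zeta_j1_{\{n_j=0\}}+\frac{\zeta_{\sigma(x_*)}}{d_*}\Big].
\]
By Lemmas \ref{low} and \ref{reg}, $\E|\cL Y|=o(1/L)$.

Fix $0\le\kappa'<\min_P\kappa$. The inequality in (K1) is linear in $v$ and open in $p$. We can therefore combine finitely many such vectors $v$ by a smooth partition of unity in the variable $Y$. This gives a smooth positive function $V(a,Y)$ with two properties on $R$:
\begin{itemize}
\item $q_*V(\cdot,Y)\le0$ for all $Y$;
\item $q_*V(\cdot,Y)+\kappa'p_\sigma V(\cdot,Y)<0$ for $(p,Y)$ in $\mathcal G$, and hence in a neighborhood $\mathcal O$ of $\mathcal G$.
\end{itemize}
Apply Lemma \ref{low} to the function $V(x_*,Y(x))$. The tagged customer contributes $-q_*V/(d_*V)$ to $-\cL V/V$. This is non-negative, and it is at least $\kappa'/L$ when $(n/L,Y)\in\mathcal O$. By Taylor's formula the other customers contribute $O(|\cL Y|+L^{-2})$. Hence $L\nu_0\ge\kappa'-o(1)$, and Theorem \ref{T3} is proved.\qed

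\subsection{The case of heavy usage}

\emph{Order.} If $|s|\le\eps$, then Lemma \ref{tilt}, (\ref{Us}) and Jensen's inequality give $\E_s\Delta\le C\eps$. On the route $p_j\le\Delta$, so $S(s)\le CL\eps=C\eps^{-2}$. Hence $\Psi\ge c\eps^2$.

Conversely, let $j$ be a node of the route with $\rho_j=1$. Apply Lemma \ref{tilt} with $s=0$, $v\in L(P+\eps e_j)$ and $s'=C_1\eps e_j$. By (\ref{near}), $\E_{s'}u_j\ge L\eps/2$ if $C_1$ is large. Hence $\Psi\le C\eps^2$, and $\nu_0\asymp\eps^2$ by Theorem \ref{T1}.

\emph{A balance identity.} Let the transition be simple. We claim that regular laws satisfy
\begin{equation}\label{bal}
\sum_{k,a}\chi_k(a)\,\E W_k(a)=\E p_1-\xi_1\mu(n_1=0)-\eps\hat\gamma+o(\eps).
\end{equation}
The left side is the mean of $\xi\cdot y-\sum_k\alpha_k\langle W_k,p^*\rangle$. From $\langle W_k,p\rangle=N_k/L$ we get
\[
\langle W_k,p^*\rangle=N_k/L-X_k\sum_{j\ge1}\theta_{kj}(p_j-p_j^*)+O\big(\Delta|W_k-X_km_k|\big).
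\]
Moreover $\sum_k\alpha_k\beta_k=\sum_j\xi_j$, and $\sum_k\alpha_kX_k\theta_{kj}=(H\xi)_j=1_{\{j=1\}}$ for $j\in B$. By Lemma \ref{reg}, the following are all $O(\eps^2)$: the mean of the error term, $\E p_j$ for $j\notin B$, and $\mu(n_j=0)$ for $j\in B\setminus\{1\}$. With (\ref{scale}) and (\ref{ids}) this proves (\ref{bal}).

\emph{Lower bound.} Take $\mu$ from Lemma \ref{low}. These laws are regular, and $\E[1/d_*]=O(\eps^2)$. A node $j\ne1$ of the route is not in $B$, so $\E n_j\le L\,\E p_j=O(1/\eps)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{cs}
\mu(\sigma(x_*)=j)^2\le\E n_j\;\E\big[1_{\{\sigma(x_*)=j\}}/d_*\big]\qquad(j\ge1).
\end{equation}
Hence $\mu(\sigma(x_*)=1)\to1$.

We need the stronger fact that $\mu(n_1=0)=o(\eps)$. With $\ell=\eps^{-3/2}$,
\[
\Pr[u_1<\ell]\le\mu(\sigma(x_*)\ne1)+\ell\,\E[1/d_*]\to0 .
\]
The marginal density of $u_1$ at $0$ is $\mu(n_1=0)$. Integrating $\partial_1[(1-u_1/\ell)^+F]$ over the orthant gives
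\[
\mu(n_1=0)\le\frac1\ell+\E\big[|1-y_1|;\,u_1<\ell\big]
\le\frac1\ell+C\eps\Pr[u_1<\ell]^{1/2}+C\eps^2=o(\eps).
\]
Here we used $\rho_1=1$, (\ref{Weta}) and Lemma \ref{reg}.

Fix $t\in\mathbb R$ and $0<\kappa'<\kappa_1$. Put $v_k=1+\eps tg_k$, and take $v$ from (K1) with $p=e_1$. Apply Lemma \ref{low} to $v(x_*)\prod_{i\ne*}v_{k(i)}(x_i)$. We have
\[
-q_kv_k/v_k=\eps t\chi_k-\eps^2t^2\chi_kg_k+O(\eps^3),\qquad\sum_am_k(a)\chi_k(a)g_k(a)=\cE_k(g_k).
\]
Also $\E W_k\to X_km_k$, and the tagged customer's share of $\E W_k$ is $O(\eps^2)$. So (\ref{bal}), and (\ref{cs}) with $j=1$, give
\[
\nu_0\ge\eps t(\E p_1-\eps\hat\gamma)-\eps^2t^2D+\frac{\kappa'-o(1)}{L\,\E p_1}-o(\eps^2).
\]
The ratio $\E p_1/\eps$ is bounded by Lemma \ref{reg}. It is bounded away from $0$ by the last inequality with $t=0$. Along a subsequence on which it tends to $A$, take $t=(A-\hat\gamma)/(2D)$ and then let $\kappa'\uparrow\kappa_1$. We obtain
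\[
\liminf\eps^{-2}\nu_0\ge\frac{(A-\hat\gamma)^2}{4D}+\frac{\kappa_1}A .
\]

\emph{Upper bound.} Fix $A>0$ and $t=(A-\hat\gamma)/(2D)$. Modify the tagged customer by (K2) with $p=e_1$. Give the others the Doob transform by $v_k=1+\eps tg_k$, with stationary law $\tilde m_k=m_k+O(\eps)$. Expanding the definition of $\cH_k$ and the identity $\sum_a\tilde m_k(a)(\tilde q_kg_k)(a)=0$ gives
\[
\cH_k=\eps^2t^2\cE_k(g_k)+O(\eps^3),\qquad
\sum_a\tilde m_k(a)\chi_k(a)=2\eps t\,\cE_k(g_k)+O(\eps^2).
\]
Consider the modified steady state without the tagged customer, with class sizes $N_k'$. By (\ref{stat}), $W_k=N_k'\tilde m_k/\tilde Z_k$. So $\eta=O(\eps)$ uniformly in $u$, and these laws are regular. By Lemma \ref{reg} the left side of (\ref{bal}) is $2\eps tD+o(\eps)$. Since $\xi_1>0$,
\[
\tilde\E^-p_1\ge\eps A-o(\eps).
\]
The first term in Lemma \ref{up} is therefore at most $\kappa_1/\tilde\E^-u_1\le\eps^2\kappa_1/A+o(\eps^2)$.

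The law of $u$ under $\tilde\E$ has density $\tilde Z_*/\tilde\E^-\tilde Z_*\le C\Delta/\eps$ with respect to its law under $\tilde\E^-$. Hence $\tilde\E\Delta=O(\eps)$ and $N_k'\tilde\E[1/\tilde Z_k]\to X_k$. The sum in Lemma \ref{up} is then $\eps^2t^2D+o(\eps^2)$. Thus
\[
\limsup\eps^{-2}\nu_0\le\frac{(A-\hat\gamma)^2}{4D}+\frac{\kappa_1}A .
\]
The two bounds give the limit in Theorem \ref{T4}. Rescaling $A$ by $(\kappa_1D)^{1/3}$ expresses it through $f$.\qed

\section{Examples}

All times in this section are exponential. The quantities in (\ref{D}) do not depend on the normalization of $m_k$, so we may take $m_k(a)$ to be the mean time per cycle that the chain $q_k$ spends in phase $a$.

\emph{One class and one processor.} With unit rates, the model of \cite{ZK} has $L=N/\rho$. For $\rho<1$ the cost in Theorem \ref{T2} is $(1-\sqrt{W(0)})^2$ with $W(0)\le\rho$, so $J=(1-\sqrt\rho)^2$. For $\rho>1$ we have $P=\{\rho-1\}$ and $\kappa(p)=1/p$. For $\rho=1+\gamma N^{-1/3}$ we have $D=\kappa_1=1$ and $\hat\gamma=\gamma$. This proves the three statements in (\ref{zk}).

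\emph{Several classes and one processor.} This is the setting of \cite{MM85}. Let class $k$ have mean think time $LT_k$ and mean service time $b_k$. Put $r_k=b_k/T_k$ and assume $\sum_k\beta_kr_k=1$. For a customer of class $l$, Theorem \ref{T4} gives
\[
L^{2/3}\nu_0\to\min_{A>0}\bigg[\frac{\big(A\sum_k\beta_kr_k^2-\sum_k\gamma_kr_k\big)^2}{4\sum_k\beta_kr_kb_k}+\frac1{b_lA}\bigg].
\]

\emph{A bottleneck off the route.} Class 1 uses node 1 only, while class 2 visits node 2 and then node 1. Think times have mean $L$. Service times have mean $1$, except that class 2 has mean $b<1$ at node 1. Take $\beta_1=1-b$ and $\beta_2>1$. Then $p^*=(0,\beta_2-1)$, $\xi=(1,-b)/(1-b)$ and $\alpha=(1/(1-b),0)$. For a class 1 customer,
\[
L^{2/3}\nu_0\to\min_{A>0}\Big[\frac{((1-b)A-\gamma_1)^2}{4(1-b+b^2)}+\frac1A\Big].
\]

\emph{Two balanced bottlenecks.} One class visits two nodes in series, with unit rates and $\beta>1$, and $\cV$ is the time through both nodes. Then $P=\{p\ge0:p_1+p_2=\beta-1\}$ and $\kappa(p)=1/\max(p_1,p_2)$. Theorem \ref{T3} gives $L\nu_0\to1/(\beta-1)$. Each mean queue length is asymptotic to $L(\beta-1)/2$. Freezing the queues at their means would therefore overstate the decay rate by a factor of two.

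\end{document}
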